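# Computational hardness of covariance matrix estimation from convex coarse data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many measurements reveal only a set that contains the quantity of interest. In the coarse Gaussian model, a partition of $\mathbb R^d$ is fixed and one observes the cell that contains each sample. When the covariance matrix is known, the mean can be estimated in polynomial time, provided that the cells are convex and the partition preserves information. We show that these two conditions do not suffice when the covariance matrix is unknown. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm reaches total variation error $0.99$. This holds even when the cells are explicit polyhedra, the information preservation parameter is an absolute constant, and the Gaussian is centered with a diagonal covariance matrix of condition number at most four. Under a subset sum assumption, hardness persists for partitions that preserve information at every well-conditioned Gaussian with bounded mean entries. The NP-hard partitions use one bit to choose between two linear quantizers. For a single linear quantizer and a centered Gaussian, we give a polynomial time estimator.

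## 1 Introduction

Rounding, censoring and quantization replace an observation by a set that contains it. Fotakis et al. [6] formalized estimation from such data as follows. A partition $\mathcal S$ of $\mathbb R^d$ is fixed, a vector $x$ is drawn from $P=N(\mu,\Sigma)$, and only the cell containing $x$ is reported. Let $P^{\mathcal S}$ be the law of this cell. The partition is *$\alpha$-information preserving at $P$* if
$$
\mathrm{TV}(P^{\mathcal S},Q^{\mathcal S})\ge\alpha\,\mathrm{TV}(P,Q)\tag{1.1}
$$
for every Gaussian $Q$ in the model.

When $\Sigma$ is known, convexity of the cells makes the log-likelihood concave in $\mu$ [6], and Kalavasis et al. [9] gave a polynomial time algorithm. Without convexity, mean estimation is NP-hard [6]. When $\Sigma$ is unknown, polynomially many samples still suffice under (1.1), but the log-likelihood need not be concave. To our knowledge, it has remained open whether convexity and (1.1) allow efficient estimation in this case.

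In this paper, we answer the question in the negative. First, we construct polyhedral partitions that satisfy (1.1) against all Gaussian alternatives, with an absolute constant $\alpha$, and for which it is NP-hard under randomized reductions to achieve either
$$
\mathrm{TV}(\hat P,P)\le0.99\qquad\text{or}\qquad\|\hat\Sigma-\Sigma\|_{\max}\le1.\tag{1.2}
$$
This excludes every running time of the form $d^{f(\alpha,\epsilon)}$, where $\epsilon$ is the target error.

Secondly, one might hope for an algorithm when (1.1) holds throughout the parameter space, and not only at the truth. We show that such an algorithm would solve every subset sum instance whose subset sums are distinct.

Thirdly, we locate where hardness begins. A centered Gaussian observed through one linear quantizer can be estimated by a linear program. Our NP-hard instances use two linear quantizers, and the sign of one coordinate decides which is applied.

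### 1.1 Discussion of related work

The hardness result in [6] concerns the mean and uses nonconvex cells. In our instances the cells are convex and the mean is known. Our results also separate coarse data from truncated data, for which Daskalakis et al. [3] estimate both parameters efficiently given a membership oracle for a truncation set of constant mass.

The sine transform of a sign correlation is a classical estimator of a latent correlation. It was analyzed in high dimensions by Han and Liu [7] for Kendall's tau and by Dirksen et al. [5] for one-bit samples. Wu et al. [13] used the same identity to learn one-layer ReLU generators. In those works the marginal scales are either irrelevant or estimated separately. Here the scales carry the computational difficulty.

Our dimension-free constants require variance bounds for signs of correlated Gaussians. For linear statistics, such a bound follows from the sign sub-Gaussian property introduced in [7] and proved for well-conditioned covariance matrices by Barber and Kolar [1]; see also Zou and Vershynin [14]. We apply the smoothing argument of [1] to quadratic statistics as well.

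### 1.2 Notation

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The standard normal distribution function is $\Phi$. All Gaussian laws being estimated or compared are nondegenerate. For $\kappa\ge1$, let
$$
\mathcal G_\kappa=\{N(\mu,\Sigma):\ \|\mu\|_{\max}\le\kappa,\ \ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.
$$
For a matrix $\Lambda$, the law of $\Lambda x$ with $x\sim P$ is denoted by $\Lambda P$. Positive constants $c,C$ may change from line to line. They may depend on $\kappa$, but never on the dimension.

### 1.3 Organization

Section 2 reviews the model. Section 3 treats one linear quantizer, and Section 4 states the hardness results. Section 5 contains the proofs, and Section 6 discusses remaining questions.

## 2 Preliminaries and background

### 2.1 The coarse Gaussian model

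**Definition 2.1** (cf. [6]). A partition $\mathcal S$ is *$\alpha$-information preserving at $P$* if (1.1) holds for every Gaussian $Q$, with arbitrary mean and covariance matrix.

Under this condition the problem is statistically easy. The class $\mathcal G_\kappa$ has a total variation net of radius $\alpha\epsilon/10$ and log-cardinality $O(d^2\log(d\kappa/(\alpha\epsilon)))$. Apply the minimum distance estimator [4] to the coarse laws of this net. By (1.1), it learns $P\in\mathcal G_\kappa$ to error $\epsilon$ from $\widetilde O(d^2/(\alpha\epsilon)^2)$ samples.

### 2.2 Linear quantizers and the arcsine law

**Definition 2.2.** A *linear quantizer* consists of nonzero rational vectors $a_1,\dots,a_m$ and finite sets of rational thresholds $T_1,\dots,T_m$, each containing $0$. It reports the bits $\mathbf 1\{a_i^Tx>t\}$ for all $i$ and $t\in T_i$.

**Definition 2.3.** A *$K$-branch quantizer* cuts the range of one coordinate $x_0$ into finitely many intervals and assigns one of $K$ linear quantizers to each interval. It reports the interval containing $x_0$ and the output of the assigned quantizer.

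In both cases every cell is an explicit intersection of half-spaces, and hence convex.

We repeatedly use Sheppard's formula [11]. If $(u,v)$ is centered Gaussian with correlation $\rho$, then
$$
\mathbb E[\operatorname{sign}(u)\operatorname{sign}(v)]=\tfrac2\pi\arcsin\rho.\tag{2.1}
$$
Thus the joint law of the two signs depends only on $\rho$ and determines it.

## 3 Estimation under one linear quantizer

The next theorem shows that the coarse law of a centered Gaussian can be fitted efficiently, without any condition on the linear quantizer.

**Theorem 3.1.** *Let $\mathcal S$ be a linear quantizer reporting $M$ bits, and let $P=N(0,\Sigma)\in\mathcal G_\kappa$. From $\mathrm{poly}(M,1/\epsilon)$ coarse samples, one can compute a Gaussian $\hat P$ such that $\mathrm{TV}(\hat P^{\mathcal S},P^{\mathcal S})\le\epsilon$ with probability at least $0.9$. The running time is polynomial in $1/\epsilon$, $\log\kappa$ and the description length of $\mathcal S$.*

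If $\mathcal S$ is $\alpha$-information preserving at $P$, running the algorithm with accuracy $\alpha\epsilon$ gives $\mathrm{TV}(\hat P,P)\le\epsilon$.

**Remark 3.2.** By (2.1), the data determine all angles between the forms $a_i^Tx$. Once these angles are fixed, the constraints on the unknown scales are linear. With two branches, the angles between forms in different branches are not observed, and this argument fails.

## 4 Hardness under branching quantizers

We prove hardness for a deliberately modest goal.

**Definition 4.1.** A *weak estimator* is a randomized algorithm that receives a quantizer and independent coarse samples from $P=N(\mu,\Sigma)$. With probability at least $2/3$, it returns $\hat P=N(\hat\mu,\hat\Sigma)$ with rational parameters satisfying at least one inequality in (1.2).

**Theorem 4.2.** *There is an absolute constant $\alpha>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, there is no polynomial time weak estimator for the instances with the following properties.*

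1. *$\mathcal S$ is a two-branch quantizer whose branch is chosen by the sign of $x_0$. It has $O(d)$ linear forms, each with at most six nonzero coefficients, all integers in $[-6,6]$.*
2. *$P=N(0,\Sigma)$, where $\Sigma$ is diagonal with diagonal entries in $\{1,3,4\}$.*
3. *$\mathcal S$ is $\alpha$-information preserving at $P$.*

The next theorem imposes information preservation on the whole parameter space.

**Theorem 4.3.** *There are an absolute constant $K$ and a positive function $\alpha(\kappa)$ with the following property. Consider instances in which $P$ is as in Theorem 4.2, $\mathcal S$ has at most $K$ branches, and $\mathcal S$ is $\alpha(\kappa)$-information preserving at every member of $\mathcal G_\kappa$, for every $\kappa\ge1$. Suppose that these instances admit a polynomial time weak estimator. Then $w\in\{0,1\}^n$ can be recovered from $(a,a^Tw)$ in randomized polynomial time, for every $a\in\mathbb N^n$ whose $2^n$ subset sums are distinct.*

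If the $a_i$ are independent and uniform on $\{1,\dots,4^n\}$, the subset sums are distinct with probability at least $1-(3/4)^n$. Such an estimator would therefore invert random subset sum of density $1/2$, a standard candidate one-way function [8].

Both theorems rest on one construction. Its starting point is that, for independent centered $x,r$ with variances $s$ and $1$,
$$
\operatorname{corr}(x+r,\ x+2r)=\frac{s+2}{\sqrt{(s+1)(s+4)}}
$$
equals $3/\sqrt{10}$ exactly when $s\in\{1,4\}$. The law of two signs can thus certify that a variance encodes a bit without revealing the bit.

Call a $0/1$ matrix $H$ with $N$ columns *admissible* if each row has between one and six ones, and each column has between one and three. We use a selector coordinate $x_0$, a coordinate $x_i$ for each column $i$, and two *reference* coordinates $r_k,r_k'$ for each row $k$. For $z\in\{0,1\}^N$, let $P_z$ make all coordinates independent and centered, with
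$$
\operatorname{Var}x_0=1,\qquad\operatorname{Var}x_i=1+3z_i,\qquad\operatorname{Var}r_k=1,\qquad\operatorname{Var}r_k'=3.
$$

We introduce two kinds of probes.

- For each $(k,i)$ with $H_{ki}=1$, there are six *angle probes*. With $(x,r,r')=(x_i,r_k,r_k')$, each reports the signs of one of the pairs
$$
(x+r,\ x+2r),\quad(r',\ x\pm r),\quad(3r-r',\ x\pm(r+r')),\quad(x+r,\ x+4r+6r').\tag{4.1}
$$
- For each row $k$ and each choice of signs, a *length probe* compares $\sum_{i:H_{ki}=1}\pm x_i$ with $0$ and with $1$.

Each probe uses at most six coordinates, and each coordinate occurs in at most $3(6+2^6)=210$ probes. Greedy coloring divides the probes into at most $1260$ classes, such that probes in the same class use disjoint coordinates.

The partition $\mathcal S_H$ has $K\le1261$ branches. Branch 1 reports the signs of all coordinates and whether each reference exceeds $1$. Each other branch runs one class of probes. The range of $x_0$ is cut at the integers $-2,\dots,2K-2$. Branch $b$ is assigned to the two unit intervals in $(2b-4,2b-2]$. The left and right unbounded intervals are assigned to branches $1$ and $K$, respectively.

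**Proposition 4.4.** *Let $H$ be admissible.*

*(a) The law $P_z^{\mathcal S_H}$ depends on $z$ only through $Hz$. Given $H$ and $Hz$, it can be sampled to exponentially small error in polynomial time.*

*(b) If $z$ is the only $0/1$ solution $z'$ of $Hz'=Hz$, then $\mathcal S_H$ is $\alpha$-information preserving at $P_z$, for an absolute constant $\alpha>0$.*

*(c) If $\ker H\cap\{-1,0,1\}^N=\{0\}$, then $\mathcal S_H$ is $\alpha(\kappa)$-information preserving at every $P\in\mathcal G_\kappa$, where $\alpha(\kappa)>0$ depends only on $\kappa$.*

*(d) After increasing the dimension by a constant factor, the construction can be modified to have two branches while retaining (a) and (b).*

## 5 Technical proofs

### 5.1 Proof of Theorem 3.1

Let $A$ have rows $a_i^T$. Write $A\Sigma A^T=DRD$, where $R$ is a correlation matrix and $D=\operatorname{diag}(\sigma_i^*)$. Put $U=R^{1/2}$.

Take $O(\eta^{-2}\log(2M))$ samples. By Hoeffding's inequality, with probability at least $0.9$ the empirical frequencies of all bits and all pairwise sign agreements are accurate to within $\eta$. Inverting (2.1) gives a symmetric $\hat R$ with $\|\hat R-R\|_{\max}\le\pi\eta$.

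Let $\hat R_+$ be obtained by setting the negative eigenvalues of $\hat R$ to zero, and let $\hat U=\hat R_+^{1/2}$. Then $\|\hat R_+-R\|_2\le2\pi m\eta$. For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|_2\le\|X-Y\|_2^{1/2}$ [2]. Hence
$$
\|\hat U-U\|_2\le\zeta:=\sqrt{2\pi m\eta}.
$$

Let $\hat p_{it}$ be the empirical frequency of $a_i^Tx\le t$. Let $J_i$ be the set of $\sigma\in\|a_i\|_2[\kappa^{-1/2},\kappa^{1/2}]$ such that $|\Phi(t/\sigma)-\hat p_{it}|\le\eta$ for all $t\in T_i$. This is an interval containing $\sigma_i^*$. We solve the following linear program in $B\in\mathbb R^{d\times m}$ and $\sigma\in\mathbb R^m$:
$$
\sigma_i\in J_i,\qquad|(AB)_{ij}-\sigma_i\hat U_{ij}|\le\zeta\sigma_i\quad\text{for all }i,j.
$$
Since $(DU)(DU)^T=A\Sigma A^T$, the columns of $DU$ lie in the range of $A$. Thus $AB=DU$ has a solution, and the program is feasible. We output $\hat P=N(0,BB^T+\zeta^2\kappa^{-1}I)$.

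Let $g,g'$ be independent standard Gaussian vectors. Realize $Ax$ as $DUg$, and realize $\hat x\sim\hat P$ as $Bg+\zeta\kappa^{-1/2}g'$. Then $a_i^T\hat x/\sigma_i=(Ug)_i+e_i$ with $\mathbb Ee_i^2\le9m\zeta^2$. For every $\omega>0$, the two bits indexed by $(i,t)$ disagree with probability at most
$$
|\Phi(t/\sigma_i)-\Phi(t/\sigma_i^*)|+\mathbb P\big(|(Ug)_i-t/\sigma_i|\le\omega\big)+\mathbb P(|e_i|>\omega)\le2\eta+\omega+\frac{9m\zeta^2}{\omega^2}.
$$
Choose $\omega=(9m\zeta^2)^{1/3}$, and let $\eta$ be a small absolute multiple of $\epsilon^3/M^5$. A union bound over the bits gives the claim.

Finally, $\Phi(t/\sigma)$ is Lipschitz in $\log\sigma$, uniformly in $t$. We may therefore round $\hat U$, $\zeta$ and the endpoints of $J_i$ to rationals of polynomial length, enlarging the tolerances by constant factors. ∎

### 5.2 Signs determine a Gaussian up to its scales

To prove Proposition 4.4, we first bound the variances of sign statistics.

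**Lemma 5.1.** *Let $y$ be Gaussian with covariance spectrum in $[\kappa^{-1},\kappa]$, and put $h_i=\mathbf 1\{y_i>0\}-\mathbb P(y_i>0)$. For every vector $v$ and every symmetric $B$ with zero diagonal,*
$$
\operatorname{Var}(v^Th)\le C\|v\|_2^2,\qquad\operatorname{Var}(h^TBh)\le C\|B\|_F^2.
$$

*Proof.* Write $y=\tilde y+\kappa^{-1/2}g$, where $g$ is standard Gaussian and $\tilde y$ is an independent, possibly degenerate, Gaussian with covariance at most $\kappa I$. Put $f=\mathbb E[h\mid\tilde y]$ and $e=h-f$.

Each $f_i$ is a centered $\sqrt\kappa$-Lipschitz function of $\tilde y_i$. The Gaussian Poincaré inequality gives $\mathbb E(v^Tf)^2\le\kappa^2\|v\|_2^2$. Applying this to the rows of $B$ gives $\mathbb E\|Bf\|_2^2\le\kappa^2\|B\|_F^2$. A second application of the Poincaré inequality gives $\operatorname{Var}(f^TBf)\le4\kappa^2\mathbb E\|Bf\|_2^2$.

Given $\tilde y$, the $e_i$ are independent and centered, with variances at most one. Therefore
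$$
\mathbb E(v^Te)^2\le\|v\|_2^2,\qquad\mathbb E(f^TBe)^2\le\mathbb E\|Bf\|_2^2,\qquad\mathbb E(e^TBe)^2\le2\|B\|_F^2.
$$
Expanding $h=f+e$ proves both bounds. ∎

Every Gaussian law of $(x_0,y)\in\mathbb R\times\mathbb R^p$ can be written uniquely as
$$
x_0\sim N(\mu_0,\sigma_0^2),\qquad y\mid x_0\sim N\big(D(\beta+\gamma x_0),\,DRD\big),
$$
where $D$ is positive diagonal and $R$ is a correlation matrix. Put $\vartheta=(\mu_0,\sigma_0,\beta,\gamma,R)$, equipped with the Euclidean norm of all its entries. Let $P_\vartheta$ be the corresponding law with $D=I$.

For a law in $\mathcal G_\kappa$, the conditional covariance has spectrum in $[\kappa^{-1},\kappa]$. Consequently $\sigma_0$ and the spectra of $D$ and $R$ lie in $[c,C]$, and $|\mu_0|$, $\|\beta\|_{\max}$ and $\|\gamma\|_2$ are at most $C$. Moreover, $P_\vartheta\in\mathcal G_C$. Near such a $\vartheta$, the mean and covariance of $P_\vartheta$ are $C$-Lipschitz in $\vartheta$, in the Euclidean and Frobenius norms.

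**Lemma 5.2.** *Let $|a|\le\kappa$, $I_1=(a,a+1]$ and $I_2=(a+1,a+2]$. Let the observation $O$ report the position of $x_0$ relative to $a,a+1,a+2$ and, when $x_0\in I_1\cup I_2$, all bits $\mathbf 1\{y_i>0\}$. Let $P\in\mathcal G_\kappa$ and let $Q$ be any Gaussian, with parameters $(\vartheta,D)$ and $(\vartheta',D')$. If the two laws of $O$ are within total variation distance $\delta\le c$, then*
$$
\|\vartheta'-\vartheta\|_2\le C\delta.
$$
*If the same hypothesis holds when $O$ also reports the bits $\mathbf 1\{y_i>1\}$ on $I_1\cup I_2$, then $\|D'-D\|_F\le C\delta$.*

*Proof.* The law of $O$ in the first claim does not depend on $D$, so we work with $P_\vartheta$ and $P_{\vartheta'}$.

*Step 1: the selector.* Under $P$, the probabilities of $x_0\le a$ and $x_0\le a+1$ are bounded away from zero and one. Inverting $\Phi$ gives $|\mu_0'-\mu_0|+|\sigma_0'-\sigma_0|\le C\delta$. Replace the marginal of $x_0$ under $Q$ by its marginal under $P$, keeping the conditional law of $y$. This changes $Q$ by at most $C\delta$ in total variation. We may thus assume that the marginals agree. Their common density $f_0$ is at least $c$ on $I_1\cup I_2$.

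*Step 2: one or two coordinates.* Define
$$
F_{il}(\vartheta)=P_\vartheta(x_0\in I_l,\ y_i>0)=\int_{I_l}\Phi(\beta_i+\gamma_it)f_0(t)\,dt.
$$
The affine function $(\beta_i'-\beta_i)+(\gamma_i'-\gamma_i)t$ does not change sign on at least one of $I_1,I_2$. On half of that interval, its absolute value is at least $c(|\beta_i'-\beta_i|+|\gamma_i'-\gamma_i|)$. Since $\beta_i+\gamma_it$ is bounded there,
$$
\max_l|F_{il}(\vartheta')-F_{il}(\vartheta)|\ge c\min\{1,\ |\beta_i'-\beta_i|+|\gamma_i'-\gamma_i|\}.\tag{5.1}
$$

Next let $G_{ij}(\vartheta)=P_\vartheta(x_0\in I_1\cup I_2,\ y_i>0,\ y_j>0)$, and put $\vartheta''=(\mu_0,\sigma_0,\beta,\gamma,R')$. By Plackett's identity [10], the derivative of a bivariate normal orthant probability in the correlation is the density at the corner of the orthant. Hence $G_{ij}$ is increasing in the correlation, with derivative at least $c$ within distance $c$ of $R_{ij}$. As correlations lie in $[-1,1]$, it follows that
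$$
|G_{ij}(\vartheta'')-G_{ij}(\vartheta)|\ge c|R_{ij}'-R_{ij}|.\tag{5.2}
$$

If $p\le2$, then (5.1) bounds the errors in $\beta$ and $\gamma$ by $C\delta$. When $p=2$, resetting these parameters changes $G_{12}$ by at most $C\delta$, and (5.2) bounds the error in $R$. This proves the first claim for $p\le2$.

*Step 3: a local bound in every dimension.* Suppose that $\Delta:=\|\vartheta'-\vartheta\|_2\le\Delta_0$, a small constant. Let $\ell$ be the likelihood ratio of $O$ under $\vartheta'$ relative to $\vartheta$, minus one. All function norms below are taken under $P_\vartheta$.

We have $\|\ell\|_{L^1}\le2\delta$. Since $1+\ell$ is a conditional expectation of the full likelihood ratio, Lemma A.1 gives $\|\ell\|_{L^4}\le C\Delta$. By Hölder's inequality,
$$
\chi:=\|\ell\|_{L^2}\le C\delta^{1/3}\Delta^{2/3}.\tag{5.3}
$$
For every function $f$ of $O$, we have $|\mathbb E_{\vartheta'}f-\mathbb E_\vartheta f|\le\chi\|f\|_{L^2}$.

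Let $h$ be as in Lemma 5.1, centered under $P_\vartheta$. Take $f=\mathbf 1\{x_0\in I_l\}\,v^Th$. Its norm is at most $C\|v\|_2$, and its mean changes by $\sum_iv_i(F_{il}(\vartheta')-F_{il}(\vartheta))$. Optimizing over $v$ and using (5.1),
$$
\|\beta'-\beta\|_2+\|\gamma'-\gamma\|_2\le C\chi.
$$
By Lemma A.1 and the triangle inequality, the analogue of $\chi$ for $\vartheta''$ is therefore at most $C\chi$.

Now take $f=\mathbf 1\{x_0\in I_1\cup I_2\}(h^TBh-\mathbb E_\vartheta h^TBh)$, with $B$ symmetric and zero on the diagonal. Its norm is at most $C\|B\|_F$. Each pair $(x_0,y_i)$ has the same law under $\vartheta$ and $\vartheta''$, so
$$
\mathbb E_{\vartheta''}f-\mathbb E_\vartheta f=\sum_{i\ne j}B_{ij}\big(G_{ij}(\vartheta'')-G_{ij}(\vartheta)\big).
$$
Optimizing over $B$ and using (5.2) gives $\|R'-R\|_F\le C\chi$. Thus $\Delta\le C\chi$, and (5.3) yields $\Delta\le C_1\delta$. We choose $C_1$ large enough to cover Step 2 as well.

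*Step 4: removing the local assumption.* For $J\subseteq\{1,\dots,p\}$, let $\Delta_J$ be the parameter distance for $(x_0,y_J)$. The hypotheses pass to this marginal with the same constants. We prove $\Delta_J\le C_1\delta$ by induction on $j=|J|$.

Step 2 covers $j\le2$. For $j\ge3$, each squared entry in $\Delta_J^2$ occurs in at least $j-2$ of the quantities $\Delta_{J\setminus\{i\}}^2$. Hence
$$
\Delta_J^2\le\frac1{j-2}\sum_{i\in J}\Delta_{J\setminus\{i\}}^2\le3C_1^2\delta^2\le\Delta_0^2
$$
when $\delta$ is small enough. Step 3 then gives $\Delta_J\le C_1\delta$, which completes the induction.

For the second claim, apply the first to both $y$ and $y-\mathbf 1$. The normalized intercepts of the latter are $\beta_i-1/D_{ii}$. Therefore $\|D'^{-1}-D^{-1}\|_F\le C\delta$, which implies the claim for small $\delta$. ∎

### 5.3 Rigidity of the angle probes

The next lemma shows that the six probes detect every rescaling of $x$, except near the two that exchange the encoded values.

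**Lemma 5.3.** *Let $(x,r,r')$ have covariance matrix $\Gamma$ with spectrum in $[\kappa^{-1},\kappa]$. Let $\rho_1(\lambda),\dots,\rho_6(\lambda)$ be the correlations of the pairs (4.1) when $x$ is replaced by $\lambda x$, where $\lambda>0$. Then one of the following holds:*

- *(0) $\ \max_j|\rho_j(\lambda)-\rho_j(1)|\ge c\min\{1,|\lambda-1|\}$;*
- *(+) $\ |\lambda-2|<0.01$ and $|\operatorname{Var}x/\operatorname{Var}r-1|<0.01$;*
- *(−) $\ |\lambda-\frac12|<0.01$ and $|\operatorname{Var}x/\operatorname{Var}r-4|<0.01$.*

*Proof.* Put $g_j=(\rho_j(\lambda)-\rho_j(1))/(\lambda-1)$, extended by the derivative at $\lambda=1$. These functions are continuous in $(\Gamma,\lambda)$. We first locate their common zeros.

For the first pair, direct calculation gives
$$
\frac{\rho_1(\lambda)}{\sqrt{1-\rho_1(\lambda)^2}}=\frac{\lambda\operatorname{Var}x+3\operatorname{Cov}(x,r)+2\lambda^{-1}\operatorname{Var}r}{\sqrt{\operatorname{Var}x\operatorname{Var}r-\operatorname{Cov}(x,r)^2}}.\tag{5.4}
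$$
Hence $g_1=0$ if and only if $\lambda\operatorname{Var}x=2\operatorname{Var}r$.

The next four pairs have the form $(u,\lambda x\pm v)$, with $(u,v)=(r',r)$ or $(3r-r',r+r')$. Their correlations are $\phi(\pm1/\lambda)$, where $\phi(t)=\operatorname{corr}(u,x+tv)$. Write $\Gamma_{uv}=\operatorname{Cov}(u,v)$, and similarly for the other pairs. Then $\phi'(t)$ is a positive multiple of
$$
(\Gamma_{uv}\Gamma_{xx}-\Gamma_{ux}\Gamma_{xv})+t(\Gamma_{uv}\Gamma_{xv}-\Gamma_{ux}\Gamma_{vv}).
$$
If the divided differences vanish for both signs, then $\phi'$ has a positive zero and a negative zero. This follows from Rolle's theorem when $\lambda\ne1$, and is immediate when $\lambda=1$. Both coefficients above then vanish. Since $\Gamma_{xx}\Gamma_{vv}>\Gamma_{xv}^2$, we obtain $\Gamma_{ux}=\Gamma_{uv}=0$.

Using both choices of $(u,v)$, we see that $g_1=\dots=g_5=0$ forces $\Gamma$ to be a multiple of $\operatorname{diag}(s,1,3)$ for some $s>0$, with $\lambda=2/s$. For such $\Gamma$,
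$$
\rho_6(\lambda)^2=\psi(\lambda^2s),\qquad\psi(s)=\frac{(s+4)^2}{(s+1)(s+124)}.
$$
If $s=2$, then $\lambda=1$, and $(\log\psi)'(2)=-1/126$ shows that $g_6\ne0$. If $s\ne2$, then $g_6=0$ requires $\psi(s)=\psi(4/s)$, that is,
$$
0=(s+4)^3(31s+1)-4(s+1)^3(s+124)=27(s^2-4)(s-1)(s-4).
$$
Thus every common zero has $(s,\lambda)=(1,2)$ or $(4,\frac12)$.

By (5.4), $\rho_1(\lambda)\to1$ as $\lambda\to0$ or $\infty$, uniformly in $\Gamma$, while $\rho_1(1)\le1-c$. So (0) holds for $\lambda$ outside a compact subinterval of $(0,\infty)$. Within that interval, the pairs $(\Gamma,\lambda)$ satisfying neither (+) nor (−) form a compact set on which $\max_j|g_j|>0$. This proves (0) on that set. ∎

### 5.4 Proof of Proposition 4.4

**Part (a).** Under $P_z$, the selector is independent of the other coordinates, and probes in the same class are independent. The output of branch 1 does not depend on the scales of the $x_i$.

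For both values of $z_i$, the six correlations in (4.1) are
$$
3/\sqrt{10},\quad0,\quad0,\quad0,\quad0,\quad1/\sqrt{10}.
$$
By (2.1), the laws of the angle probes do not depend on $z$. The form in a length probe for row $k$ has variance $\sum_iH_{ki}+3(Hz)_k$. All probabilities needed for sampling are therefore computable from $H$ and $Hz$.

**Parts (b) and (c).** Let $P\in\mathcal G_\kappa$, where $P=P_z\in\mathcal G_4$ in part (b). By enlarging $\kappa$, assume that $\kappa\ge2K$. Let $Q$ be any Gaussian, and put $\delta=\mathrm{TV}(P^{\mathcal S_H},Q^{\mathcal S_H})$. We must prove $\mathrm{TV}(P,Q)\le C\delta$. Since total variation is at most one, we may assume that $\delta$ is below a small constant.

*Step 1: reduction to a rescaling.* Apply Lemma 5.2 to branch 1, with $y$ consisting of all coordinates other than $x_0$. Together with Lemma A.1, it gives $\mathrm{TV}(P_{\vartheta'},P_\vartheta)\le C\delta$. Multiplying both laws by $\operatorname{diag}(1,D')$ yields
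$$
\mathrm{TV}(Q,\Lambda P)\le C\delta,\qquad\Lambda=\operatorname{diag}(1,D'D^{-1}).
$$
The second claim of Lemma 5.2, applied to the references, shows that their multipliers in $\Lambda$ are within Euclidean distance $C\delta$ of $\mathbf 1$. By (A.1), resetting them to one moves $\Lambda P$ by at most $C\delta$.

At the cost of a constant factor in $\delta$, we may therefore assume that $Q=\Lambda P$, where $\Lambda$ multiplies $x_i$ by $\lambda_i>0$ for $1\le i\le N$ and fixes all other coordinates. By (A.1), it remains to prove
$$
\sum_i(\lambda_i-1)^2\le C\delta^2.\tag{5.5}
$$

*Step 2: information from the probes.* Let $V$ be the conditional covariance of the other coordinates given $x_0$ under $P$. Let $v_k$ be its diagonal entry for $r_k$, and $V_{ii}$ its diagonal entry for $x_i$. Let $e_{ki}$ be the largest change, from $P$ to $Q$, among the six conditional correlations of the angle probes for $(k,i)$.

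Fix a class of probes, and let $y$ collect its linear forms. Different probes use disjoint coordinates. Within a probe, the forms are linearly independent and come from a fixed finite list. Hence the law of $(x_0,y)$ under $P$ belongs to $\mathcal G_C$, and Lemma 5.2 applies. Summing over the boundedly many classes gives
$$
\sum_{k,i:\,H_{ki}=1}e_{ki}^2\le C\delta^2.\tag{5.6}
$$

The second claim of Lemma 5.2, applied to the length probes of a class, shows that each of their conditional variances changes by at most $C\delta$. Averaging over the sign choices for row $k$ cancels all cross terms. Therefore
$$
\Big|\sum_iH_{ki}(\lambda_i^2-1)V_{ii}\Big|\le C\delta\qquad\text{for every }k.\tag{5.7}
$$

*Step 3: rounding.* Apply Lemma 5.3 to the conditional covariance of $(x_i,r_k,r_k')$ whenever $H_{ki}=1$. In case (0), (5.6) implies $|\lambda_i-1|\le Ce_{ki}\le C\delta$. For small $\delta$, the three cases correspond to disjoint ranges of $\lambda_i$, so the case does not depend on $k$. Record it as $\xi_i\in\{0,1,-1\}$. In each case,
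$$
\big|(\lambda_i^2-1)V_{ii}/v_k-3\xi_i\big|\le0.1.
$$
Each row has at most six ones, so (5.7) gives $3|(H\xi)_k|\le0.6+C\delta<3$. As $H\xi$ is integral, $H\xi=0$.

In part (c), this implies $\xi=0$ by assumption. In part (b), we have $v_k=1$ and $V_{ii}=1+3z_i$. Thus $\xi_i=1$ forces $z_i=0$, and $\xi_i=-1$ forces $z_i=1$. It follows that $z+\xi$ is a $0/1$ vector with $H(z+\xi)=Hz$, and uniqueness gives $\xi=0$.

All coordinates are therefore in case (0). Since every column of $H$ is nonzero, (5.6) implies (5.5).

**Part (d).** Keep one selector. For each class $b$, take an independent copy $x^{(b)}$ of all other coordinates, with the same variances as under $P_z$. Use the following two branches.

- The first applies the old branch 1 to every copy. It also reports the signs of $x_i^{(1)}+x_i^{(b)}$ for $1\le i\le N$ and $b\ge2$.
- The second runs class $b$ on copy $b$, for all $b$ at once.

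The selector intervals are those for $K=2$, so the sign of $x_0$ chooses the branch.

The first branch is invariant under a common rescaling of the copies of $x_i$. The probes in the second are independent. Hence (a) holds as before.

For (b), Step 1 is unchanged and produces multipliers $\lambda_i^{(b)}$. For each $b\ge2$, apply Lemma 5.2 to the pairs $(x_i^{(1)},\,x_i^{(1)}+x_i^{(b)})$, $1\le i\le N$. Their correlations under $Q$ are $(1+(\lambda_i^{(b)}/\lambda_i^{(1)})^2)^{-1/2}$, so
$$
\sum_i\big(\lambda_i^{(b)}/\lambda_i^{(1)}-1\big)^2\le C\delta^2.
$$
By (A.1), we may assume that the multipliers do not depend on $b$. All copies then have the same law under $P$, and likewise under $Q$. Steps 2 and 3 apply without change. ∎

### 5.5 Proofs of Theorems 4.2 and 4.3

We encode a Boolean network by an admissible matrix with one column per bit.

- A *negation* of $p$ introduces a bit $\bar p$ and the row $p+\bar p=1$.
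- An *adder* takes distinct bits $p_1,p_2$, and possibly $p_3$. It introduces $s,\bar s,q,\bar q,\bar q'$ and the rows
$$
\textstyle\sum_jp_j+\bar s+\bar q+\bar q'=3,\qquad s+\bar s=1,\qquad q+\bar q=1,\qquad q+\bar q'=1.
$$
These say that $\sum_jp_j=s+2q$, so $s$ is the sum bit and $q$ is the carry.
- An *output* has a row containing only that bit.

Copies of a bit are taken from the even positions of a chain of negations, and each copy is used by at most one further gate or output. The resulting matrix $H$ is admissible. The $0/1$ solutions of the gate rows are exactly the evaluations $z(w)$ of the network on inputs $w\in\{0,1\}^n$. The vector $Hz(w)$ is determined by the outputs. We make the input chains long enough to contain $L=32000n$ copies of each $w_i$.

*Decoding.* Given the outputs, Proposition 4.4(a) lets us simulate coarse samples from $P_{z(w)}$ and run a weak estimator. If $\|\hat\Sigma-\Sigma\|_{\max}\le1$, comparing the relevant diagonal entries with $5/2$ recovers $w$.

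Suppose instead that $\mathrm{TV}(\hat P,P_{z(w)})\le0.99$. Let $\mathcal E$ be the event that, for every $i$, the average square of the $L$ coordinates encoding copies of $w_i$ is within $1$ of $1+3w_i$. Chebyshev's inequality gives $P_{z(w)}(\mathcal E)\ge1-32n/L=0.999$. Hence $\hat P(\mathcal E)\ge0.009$. On $\mathcal E$, comparing these averages with $5/2$ recovers $w$, with a margin of $1/2$ for numerical error.

We try both decoders, repeat the second a constant number of times, and check each candidate by evaluating the network. This recovers $w$ with probability at least $1/2$.

*Proof of Theorem 4.2.* The carry of a two-bit adder is the AND of its inputs. Thus every Boolean formula can be encoded in polynomial size. Set its output to one. If the formula has exactly one satisfying assignment, Proposition 4.4(d) gives an instance with the three stated properties, and the decoder finds the assignment. By Valiant and Vazirani [12], a randomized polynomial time algorithm that finds the satisfying assignment of every uniquely satisfiable formula implies $\mathrm{NP}=\mathrm{RP}$. ∎

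*Proof of Theorem 4.3.* For each $j$ such that the digit of $2^j$ in $a_i$ is one, place a copy of $w_i$ at level $j$. Process the levels in increasing order. While level $j$ has at least two bits, feed three of them to an adder, or two if only two remain. Return the sum bit to level $j$ and send the carry to level $j+1$.

Each level holds at most $2n$ bits, and the count at least halves at each level beyond the bit length of the $a_i$. The network therefore has polynomial size. Every adder preserves the sum of the bits weighted by $2^j$. The remaining bits, at most one per level, are thus binary digits of $a^Tw$. We make them the outputs.

Suppose that $H\xi=0$ with $\xi\in\{-1,0,1\}^N$. The negation rows force all copies of a bit to have the same entry of $\xi$. Each adder gives $\sum_j\xi_{p_j}=\xi_s+2\xi_q$, and $\xi$ vanishes on the outputs. The weighted sum is again preserved, so $\sum_ia_i\xi_{w_i}=0$.

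Since the subset sums are distinct, $\xi$ vanishes on the inputs. The equation $\xi_s+2\xi_q=0$ has only the zero solution in $\{-1,0,1\}^2$. By induction through the network, $\xi=0$.

Proposition 4.4(c) now gives the required information preservation, and the decoder recovers $w$ from $(a,a^Tw)$. ∎

## 6 Discussion

Convexity and information preservation make coarse mean estimation tractable, but they do not do so for covariance estimation. In our instances, $\widetilde O(d^2/\epsilon^2)$ samples suffice statistically and the correlation matrix is the identity. The whole difficulty lies in the marginal variances.

Three questions remain. Our constant $\alpha$ is small and is obtained partly by compactness, so an efficient algorithm may exist when $\alpha$ is close to one. Theorem 4.3 relies on the hardness of subset sum with distinct sums, and we do not know whether $\mathrm{NP}\ne\mathrm{RP}$ suffices there. Finally, Theorem 3.1 assumes a zero mean and a threshold at zero for every form, and we leave open the case of one arbitrary affine arrangement.

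## Appendix

The following estimate is standard. We include a proof to show that its constants do not depend on the dimension. Put $\operatorname{dist}(N(\mu,\Sigma),N(\mu',\Sigma'))=\|\mu-\mu'\|_2+\|\Sigma-\Sigma'\|_F$.

**Lemma A.1.** *Let $P\in\mathcal G_\kappa$ have density $p$. If Gaussians $Q_0,Q_1$ with densities $q_0,q_1$ are within distance $c$ of $P$, then*
$$
2\,\mathrm{TV}(Q_0,Q_1)\le\|(q_1-q_0)/p\|_{L^4(P)}\le C\operatorname{dist}(Q_0,Q_1).
$$
*In particular, for positive diagonal matrices $\Lambda,E$ with $\|E-I\|_F\le c$,*
$$
\mathrm{TV}(\Lambda EP,\Lambda P)\le C\|E-I\|_F.\tag{A.1}
$$

*Proof.* The left inequality is Jensen's inequality. For the right one, an affine change of variables reduces to $P=N(0,I)$ and changes distances by at most a factor $C$. Let $Q_u$, $0\le u\le1$, interpolate the means and covariances linearly.

After diagonalizing the covariance of $Q_u$, the moment $\mathbb E_P(q_u/p)^7$ is a product of one-dimensional factors. The factor for $N(m,1+e)$ is smooth near $(m,e)=(0,0)$, where it attains its minimum value one. It is therefore at most $\exp(C(m^2+e^2))$. Multiplying the factors gives $\mathbb E_P(q_u/p)^7\le C$.

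The score $S_u=\partial_u\log q_u$ is a polynomial of degree two, and
$$
\mathbb E_{Q_u}S_u^2=\dot\mu^T\Sigma_u^{-1}\dot\mu+\tfrac12\|\Sigma_u^{-1/2}\dot\Sigma\Sigma_u^{-1/2}\|_F^2.
$$
By Gaussian hypercontractivity, $\|S_u\|_{L^8(Q_u)}\le C\operatorname{dist}(Q_0,Q_1)$. The Cauchy–Schwarz inequality gives
$$
\mathbb E_P(\partial_uq_u/p)^4\le\big(\mathbb E_P(q_u/p)^7\big)^{1/2}\big(\mathbb E_{Q_u}S_u^8\big)^{1/2}\le C\operatorname{dist}(Q_0,Q_1)^4.
$$
Integrating the $L^4$ norm over $u$ proves the first claim.

For (A.1), total variation is invariant under $\Lambda$, and $\operatorname{dist}(EP,P)\le C\|E-I\|_F$ because $\|\mu\|_{\max}\le\kappa$ and $\|\Sigma\|_2\le\kappa$. ∎
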